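\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{result}{Result}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Hs}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathbf e}
\newcommand{\y}{\mathbf y}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\SST}{\mathrm{SST}}
\newcommand{\pen}{\mathrm{pen}}

\title{Hilbert Series and the Cost of Heavy-tailed Errors\\ in Linear and Nonlinear Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider model selection based on the normal likelihood when the errors are i.i.d.\ but heavy-tailed and the design is arbitrary. We prove an exponential inequality which bounds the noise absorbed by any set of mean vectors in terms of the Hilbert series of that set. With it we determine, up to constants, the worst-case penalty needed to prevent overfitting. The result covers every family of candidate subsets, regression functions that are polynomials of any fixed degree $d$ in the parameters, and a range of error classes including the Lorentz moment classes $L_{q,1}$, $q>2$. The answer is an explicit count of subsets. For nested models it stays bounded exactly when $q\ge 2d$. We also find the worst-case error of least squares in low-rank matrix and tensor regression with $L_{q,1}$ errors. We then turn to linear models with $p=O(n^b)$ regressors, $b<1$, a bounded and identifiable signal, and comparable prior model probabilities. There we characterize the model spaces on which scaled inverse chi-square mixtures of $g$-priors are consistent for all designs and all error laws in a class. The case where no candidate model is true is also treated.
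\end{abstract}

\section{Introduction}

Suppose that $n$ observations on a response satisfy
\[
\y=\mu+\e,
\]
where $\mu\in\R^n$ is unknown and $e_1,\dots,e_n$ are i.i.d.\ with mean zero. There are $p$ potential regressors, with fixed columns $x_1,\dots,x_p$. A model space $\A$ is a family of subsets of $\{1,\dots,p\}$, and $\alpha\in\A$ stands for the model
\[
M_\alpha:\quad \mu=\beta_0\mathbf 1+X_\alpha\beta_\alpha .
\]
A conventional Bayesian analysis treats the errors as normal and uses the $g$-prior of Zellner (1986), or a mixture of such priors (Zellner and Siow, 1980; Liang et al., 2008):
\begin{equation}\label{prior}
p(\beta_0,\sigma^2)\propto\sigma^{-2},\qquad
\beta_\alpha\mid\sigma^2,g\sim N\big(0,g\sigma^2(X_\alpha'X_\alpha)^{-1}\big),\qquad g\sim\pi .
\end{equation}

Mukhopadhyay (2015) proposed a scaled inverse chi-square density $\pi$ for the case $p=O(n^b)$. For normal errors and small enough $b$, she proved consistency over all $2^p$ models. For errors with only a finite fourth moment, she proved it over nested models, and observed that the wider class of errors had been paid for with a smaller model space. We determine this trade-off. Our method uses only the algebraic structure of the models, so it also applies when the mean is a polynomial in the parameters, as in bilinear, reduced-rank and tensor regression.

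For normal errors, sufficient penalties are obtained by counting the models of each size (Birg\'e and Massart, 2001); see Moreno et al.\ (2015) and Rossell (2022) for posterior probabilities. Under moment conditions, Li (1987), Shao (1997) and Baraud (2000) add up polynomial tail bounds over the models. With the usual penalties this allows only polynomially many models of each size. Kim et al.\ (2012) treat all subsets, with a penalty that depends on the error tails and on eigenvalues of the design. Zhang et al.\ (2026) give sufficient conditions for correlated designs in terms of code lengths. Han and Wellner (2019) bound the error of least squares under heavy tails by entropy, for random designs. Some particular designs have been studied in probability: see Martin (2002) on lattice animals, Vershynin (2011) on products of a random and a fixed matrix, and Lucca and Pesenti (2026) on tensors with i.i.d.\ entries. We know of no earlier two-sided result covering all model spaces and all degrees.

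Section 2 contains our main tool, an inequality in terms of the Hilbert series. In Section 3 we use it to find, up to constants, the worst-case penalty for a model space of fixed degree and the worst-case error in low-rank regression. The worst case is taken over designs and over a class of error laws. Section 4 gives a necessary and sufficient condition for consistency of the mixture of $g$-priors over such a class. Section 5 evaluates the condition for some model spaces, and Section 6 deals with the `model false' case. Section 7 has concluding remarks. All proofs are in the Appendix.

\section{An inequality in terms of the Hilbert series}

For a nonempty set $T\subset\R^n$, put
\[
N_T(\e)=\sup_{v\in T,\ v\ne0}\frac{|v'\e|}{\|v\|},
\]
with $N_{\{0\}}=0$. Fitting a mean from $T$ to pure noise lowers the residual sum of squares by at most $N_T(\e)^2$. If $T$ is a subspace, $N_T(\e)$ is the length of the projection of $\e$ on it.

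Let $H_T(m)$ be the dimension of the space of functions obtained by restricting to $T$ the homogeneous polynomials of degree $m$ on $\R^n$. The \emph{Hilbert series} of $T$ is
\[
\Hs_T(t)=\sum_{m\ge0}H_T(m)\,t^m .
\]
A $k$-dimensional subspace has $\Hs_T(t)=(1-t)^{-k}$. Replacing $T$ by a linear image cannot increase $H_T(m)$. Therefore a bound in terms of $\Hs_T$ holds for all designs at once.

\begin{thm}\label{hilb}
Let $e_1,\dots,e_n$ be independent with mean zero. Suppose that $E\exp(\lambda e_i^2)\le 1+t$ for all $i$, where $\lambda>0$ and $t\ge0$. Then for every nonempty $T\subset\R^n$,
\[
E\exp\{\lambda N_T(\e)^2/20\}\le\Hs_T(t).
\]
\end{thm}

A heavy-tailed error is a superposition of bounded variables that are rarely nonzero. For these, $t$ is small, and we obtain the following.

\begin{result}\label{integral}
If the errors are i.i.d.\ with mean zero, then
\[
E\,N_T(\e)\le 20\int_0^\infty\sqrt{\log\Hs_T\big(P(|e_1|>x)/4\big)}\;dx .
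\]
\end{result}

Thus the rate at which $\log\Hs_T(t)$ vanishes as $t\to0$ tells us how many moments suffice.

\section{The critical penalty in general settings}

\subsection{Classes of errors}

We call a continuously differentiable function $\varphi:[0,\infty)\to[1,\infty)$ a \emph{gauge} if, for some $\theta,\gamma\in(0,1)$,
\[
\varphi(0)=1,\qquad\varphi'(0)>0,\qquad\varphi'\le\theta\varphi,\qquad\varphi^\gamma\text{ is convex}.
\]
A gauge is increasing and convex, and $\varphi(u)/u\to\infty$. One may think of $\varphi(u)$ as the squared size of an error that occurs with probability $\exp(-u)$. Define
\[
\|e_1\|_\varphi=\int_0^\infty\varphi\big(-\log P(|e_1|>x)\big)^{-1/2}dx,
\]
with $\varphi(\infty)=\infty$. If this is finite, then $P(|e_1|>x)=O(x^{-2/\theta})$, so the variance is finite.

The main example is $\varphi(u)=\exp(2u/q)$ with $q>2$. It gives the Lorentz norm
\[
\|e_1\|_{q,1}=\int_0^\infty P(|e_1|>x)^{1/q}dx .
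\]
This norm is finite if some moment of order greater than $q$ exists, and it is infinite if the $q$th moment does not. Another example is the Weibull gauge $(1+su/4)^{2/s}$ with $0<s<2$. Its class contains every law with $E\exp(|e_1|^{s'})<\infty$ for some $s'>s$.

\subsection{Arbitrary model spaces}

Let $G:\R^p\to\R^n$ be a polynomial map of degree at most $d$ with $G(0)=0$. Its coefficients play the role of the design, and $d=1$ means $G(\beta)=X\beta$. Let $\B$ be a nonempty family of nonempty subsets of $\{1,\dots,p\}$. The model $B\in\B$ consists of the means $G(\beta)$ with $\beta$ supported on $B$. When $\mu=0$, the least penalty per parameter that keeps all these models from beating the true one is
\[
\Lambda(\e)=\max_{B\in\B}\frac1{|B|}\Big\{\|\e\|^2-\inf_{\operatorname{supp}\beta\subset B}\|\e-G(\beta)\|^2\Big\}.
\]
We call it the \emph{critical penalty}.

Let $\Delta_k$ consist of the empty set and all subsets of those $B\in\B$ with $|B|\le k$. Put
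\[
f(m,k)=\#\{S\in\Delta_k:\ d(m-1)<|S|\le dm\}.
\]
For $d=1$, this counts the sets of $m$ regressors that occur together in some model of size at most $k$. Define the \emph{index}
\begin{equation}\label{index}
\Gamma_{\varphi,d}(\B)=\max_{m,k\ge1:\ f(m,k)\ge1}\ \frac mk\,\varphi\Big(\frac{\log f(m,k)}m\Big).
\end{equation}
For the gauge $\exp(2u/q)$ we write $\Gamma_{q,d}$, so that $\Gamma_{q,d}=\max\,(m/k)f(m,k)^{2/(qm)}$.

\begin{thm}\label{main}
Let $\varphi$ be a gauge and $d\ge1$. There are constants $c,C>0$, depending only on $\varphi$ and $d$, such that the following hold for every $p$ and every $\B$.

(i) For every $n$, every $G$ as above and all i.i.d.\ errors with mean zero,
\[
E\sqrt{\Lambda(\e)}\le C\,\|e_1\|_\varphi\sqrt{\Gamma_{\varphi,d}(\B)} .
\]

(ii) There are $n\le p^d$, a map $G$ as above and a symmetric error law with $\|e_1\|_\varphi\le1$ such that
\[
P\{\Lambda(\e)\ge c\,\Gamma_{\varphi,d}(\B)\}\ge1/2 .
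\]
\end{thm}

\begin{remark}
For nested models, $\Gamma_{q,d}\asymp\max\{1,p^{2d/q-1}\}$ (Result \ref{spaces}). So the worst-case penalty stays bounded as $p$ grows exactly when $q\ge2d$. Any $q>2$ is enough for nested linear models, and four is the critical number of moments for quadratic ones.
\end{remark}

\begin{remark}
Consider a single polynomial model of degree $d\ge2$ with $p$ parameters, and shift the true parameter and mean to zero. A least squares fit $\hat\mu$ satisfies $\|\hat\mu\|^2\le2\hat\mu'\e$, and hence $\|\hat\mu\|^2\le p\Lambda(2\e)$. Its expected error is therefore at most $C_d\sqrt p\,\|e_1\|_{2d,1}$, whatever the design.
\end{remark}

\subsection{Low-rank regression}

In Theorem \ref{main}(ii) we were free to choose the polynomial. The Hilbert series also gives the right answer in the following problem, where the form of the model is fixed. Let $\mu_i=\langle A_i,\Theta\rangle$, where $A_1,\dots,A_n$ are known $N\times\dots\times N$ arrays of order $d$, and $\Theta$ is a sum of at most $r$ arrays of rank one. For $d=2$ this is trace regression with a matrix of rank at most $r$. Let $\hat\mu$ be a point nearest to $\y$ in the closure of the set of such means.

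\begin{thm}\label{rank}
Let $d\ge2$, $q>2$ and $1\le r\le N^{d-1}$. Take the supremum over $n$, the arrays $A_i$, the true $\Theta$, and all i.i.d.\ errors with mean zero and $\|e_1\|_{q,1}\le1$. Then, with constants depending only on $d$ and $q$,
\[
\sup\,\big(E\|\hat\mu-\mu\|\big)^2\asymp rN\max\Big\{1,\ \big(Nr^{-1/(d-1)}\big)^{2d/q-1}\Big\}.
\]
\end{thm}

\begin{remark}
For matrices the rate is $rN+r^2(N/r)^{4/q}$. The proof also gives $E\|\sum_ie_iA_i\|_{\rm op}\le C\sqrt N\|e_1\|_{4,1}$ whenever $\sum_i(x'A_iz)^2\le1$ for all unit vectors $x,z$. For i.i.d.\ entries, this extends the bound that Vershynin (2011) proved for products under $4+\epsilon$ moments.
\end{remark}

\section{Model selection consistency of the scaled inverse chi-square mixture}

We return to linear models, with $1\le p=O(n^b)$ and $0<b<1$. The columns $x_j$ are centered and linearly independent, and are otherwise arbitrary. In \eqref{prior} we take
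\begin{equation}\label{mix}
\pi(g)\propto g^{-1-\nu/2}\exp\{-\nu\tau^2/(2g)\},\qquad\nu\ge1,\qquad n\le\tau^2\le n^{a_0},
\end{equation}
where $a_0$ is fixed and $\nu,\tau$ may depend on $n$. Mukhopadhyay's choices are $\tau^2=n^2$ with $\nu=1$ or $\nu=p$. The Zellner--Siow prior has $\tau^2=n$ and $\nu=1$.

Let $P_\alpha$ be the projection on the span of $\mathbf 1$ and $X_\alpha$. Write $D(\alpha)=\|(I-P_\alpha)\mu\|^2$, $\RSS_\alpha=\|(I-P_\alpha)\y\|^2$ and $\SST=\RSS_\emptyset$. We fix a gauge $\varphi$ and use the following assumptions.

\medskip
(A.1) $\|\mu\|^2\le Mn$ for a constant $M$.

(A.2) The errors are i.i.d. Their law is free of $n$ and has mean zero, variance $\sigma^2>0$ and $\|e_1\|_\varphi<\infty$.

(A.3) The true model $\alpha_c$ lies in $\A$, and $\min_{\alpha\in\A,\,\alpha\not\supset\alpha_c}D(\alpha)/(p\log n)\to\infty$.

(A.4) The ratios $p(M_\alpha)/p(M_{\alpha'})$, for $\alpha,\alpha'\in\A$, are bounded by a constant.
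\medskip

A minimum over no models is $+\infty$. Assumption (A.3) is weaker than the separation required in Mukhopadhyay (2015).

\subsection{Posterior probability}

Let $m_\alpha$ be the marginal density of $\y$ under $M_\alpha$, computed from the normal likelihood. Put $\pen(k)=-2\log\int g^{-k/2}\pi(g)\,dg$.

\begin{result}\label{marg}
Under (A.1) and (A.2) there are constants $c,C>0$ such that the following hold, simultaneously for all models, with probability tending to one.

(i) $c\log n\le\pen(k+1)-\pen(k)\le C\log n$ for $0\le k\le p$. Also, for some $C_n$ free of $\alpha$,
\[
\big|-2\log m_\alpha-C_n-(n-1)\log\RSS_\alpha-\pen(|\alpha|)\big|\le C(1+|\alpha|).
\]

(ii) If $\alpha\supset\alpha'$, $j=|\alpha\setminus\alpha'|\ge1$ and $Q=\RSS_{\alpha'}-\RSS_\alpha$, then
\[
n^{-Cj}\exp(cQ)\le m_\alpha/m_{\alpha'}\le n^{-cj}\exp(CQ).
\]
\end{result}

\subsection{A necessary and sufficient condition}

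Given $\A$ and $\alpha_c$, which may depend on $n$, let
\[
\B_n=\{\alpha\setminus\alpha_c:\ \alpha\in\A,\ \alpha\supsetneq\alpha_c\}.
\]
An empty family has index zero.

\begin{thm}\label{cons}
Fix a sequence of model spaces $\A$, models $\alpha_c\in\A$, and priors satisfying \eqref{prior}, \eqref{mix} and (A.4). Let $p=O(n^b)$ with $b<1$. The following are equivalent.

(i) $p(M_{\alpha_c}\mid\y)\to1$ in probability for all designs, means and error laws satisfying (A.1)--(A.3).

(ii) $\Gamma_{\varphi,1}(\B_n)=O(\log n)$.

\noindent If (ii) fails, then (i) fails for an error law with a symmetric density.
\end{thm}

\begin{remark}\label{four}
Suppose that only a finite fourth moment is assumed, as in Mukhopadhyay (2015). Then $\Gamma_{q,1}(\B_n)=O(\log n)$ for some $q<4$ is sufficient for (i), and $\Gamma_{4,1}(\B_n)=O(\log n)$ is necessary.
\end{remark}

\section{Properties of some model spaces}

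A set of monomials is \emph{hierarchical} if it contains all divisors of each of its members. Hierarchical models whose regressors are monomials in a few factors are linear in the parameters, so they have $d=1$.

\begin{result}\label{spaces}
(a) If $\B=\{\{1\},\{1,2\},\dots,\{1,\dots,p\}\}$, then $\Gamma_{q,d}\asymp\max\{1,p^{2d/q-1}\}$. Also $\Gamma_{\varphi,1}\le3$ for every gauge.

(b) If $\B$ contains all nonempty subsets, then $\Gamma_{\varphi,1}=\varphi(\log p)$.

(c) If $\B$ consists of the subtrees containing the root in a complete binary tree with $p=2^J-1\ge3$ nodes, then $\Gamma_{\varphi,1}\asymp\varphi(\log p)/\log p$.

(d) Let $\A$ consist of all hierarchical submodels of a hierarchical model in $r\ge2$ factors, the monomial $1$ being the intercept. Let $h$ be the number of terms that can be added singly to $\alpha_c$ within $\A$. Then $\Gamma_{q,1}(\B_n)\asymp h^{2/q}$.

\noindent The implied constants depend only on the gauge, $d$ and $r$.
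\end{result}

\begin{remark}
Take $p\asymp n^b$ and let the null model be true. Consistency in the sense of Theorem \ref{cons}(i) then holds for every gauge on nested models, and for no gauge on all subsets. On trees it holds for the Weibull gauge if and only if $s\ge1$, so the boundary lies at exponential tails. On hierarchical models in a fixed number of factors it holds for every $q>2$, although the number of models of size $k$ can grow faster than any power of $k$. For a general true model, the condition in (d) is $h=O((\log n)^{q/2})$.
\end{remark}

\begin{remark}
The intermediate values of $m$ in \eqref{index} are needed. Let each model consist of one fixed block of $k$ regressors and any $\lceil\sqrt k\rceil$ out of $\lceil k^{q/2}\rceil$ others. There are only $\exp(o(k))$ models, and the terms of $\Gamma_{q,1}$ with $m=1$ are bounded. Yet $m=\lceil\sqrt k\rceil$ gives $\Gamma_{q,1}\ge ck^{1/2-1/q}$.
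\end{remark}

\section{Consistency in the `model false' case}

Now let $\mu$ be any vector satisfying (A.1). We measure the quality of a model by
\[
R(\alpha)=n\log\Big(1+\frac{D(\alpha)}{n\sigma^2}\Big)+\pen(|\alpha|)+\log n .
\]
Up to a constant free of $\alpha$, the first term is twice the smallest expected negative log-likelihood in $M_\alpha$. It therefore ranks the models by Kullback--Leibler distance from the truth. No separation between the models is assumed.

\begin{thm}\label{false}
Let $p=O(n^b)$ with $b<1$, and assume \eqref{prior}, \eqref{mix}, (A.1), (A.2) and (A.4). If $\Gamma_{\varphi,1}(\A\setminus\{\emptyset\})=O(\log n)$, then for every design and every $\epsilon>0$, the posterior probability of
\[
\big\{\alpha\in\A:\ R(\alpha)\le(1+\epsilon)\min_{\alpha'\in\A}R(\alpha')\big\}
\]
tends to one in probability. If $\A$ contains the null model, the condition on the index is also necessary for this to hold for all designs, means and error laws satisfying (A.1) and (A.2).
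\end{thm}

\section{Concluding remarks}

The condition of Theorem \ref{cons} does not involve $\nu$ or $\tau$. Within the family \eqref{mix}, robustness over all designs thus depends on the model space and the true model alone. Raising the scale from $n$ to $n^2$ does not change it.

Our lower bounds concern the least favourable design and the least favourable law in a class. A particular design may behave much better. We have not found the exact order of $\Lambda$ for a single prescribed law, or closed the gap in Remark \ref{four}. We also do not claim that the Hilbert series gives a sharp bound for every set $T$.

\appendix
\section{Appendix}

The constants $c,C>0$ may change from line to line. We prove the results of Section 2 first, because the lemmas depend on them.

\subsection{Proofs of Theorem \ref{hilb} and Result \ref{integral}}

Give the complex polynomials in $z_1,\dots,z_n$ the inner product of Bargmann (1961). In it the monomials $z^\kappa$ are orthogonal and $\|z^\kappa\|^2=\kappa!=\prod_i\kappa_i!$. If $F$ is homogeneous of degree $m$, the Cauchy--Schwarz inequality and the multinomial theorem give
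\begin{equation}\label{eval}
|F(v)|^2\le\|F\|^2\|v\|^{2m}/m!,\qquad v\in\R^n .
\end{equation}
In each degree $m$, let $\Pi$ be the orthogonal projection whose kernel consists of the polynomials vanishing on $T$. Its rank is $H_T(m)$. The polynomial $\Pi F$ agrees with $F$ on $T$, and has the least norm among the homogeneous polynomials of degree $m$ that do so.

\emph{Step 1: removing repeated variables.} Let $\kappa$ have support $I$, and write $z^\kappa=z^\delta z_I$ with $z_I=\prod_{i\in I}z_i$. Expand $\Pi z_I=\sum_{|\iota|=|I|}c_\iota z^\iota$. The polynomial $z^\delta\,\Pi z_I$ agrees with $z^\kappa$ on $T$. Since $(\delta+\iota)!\le2^{|\delta|+|\iota|}\delta!\,\iota!$,
\begin{equation}\label{sqfree}
\|\Pi z^\kappa\|^2\le\sum_\iota|c_\iota|^2(\delta+\iota)!\le2^{|\kappa|}\kappa!\,\|\Pi z_I\|^2 .
\end{equation}
The $z_I$ are orthonormal, so
\begin{equation}\label{trace}
\sum_{|I|=m}\|\Pi z_I\|^2\le H_T(m).
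\end{equation}

\emph{Step 2: rotation invariant errors.} Let $\xi_1,\dots,\xi_n$ be independent complex variables with rotation invariant laws and $E\exp(2|\xi_i|^2)\le1+t$. Extend $N_T$ to complex vectors by the same formula. Put
\[
F_m(z)=\frac{(\sum_i\xi_iz_i)^m}{m!}=\sum_{|\kappa|=m}\frac{\xi^\kappa z^\kappa}{\kappa!}.
\]
Applying \eqref{eval} to $\Pi F_m$ gives $N_T(\xi)^{2m}/m!\le\|\Pi F_m\|^2$. By rotation invariance, distinct monomials $\xi^\kappa$ are orthogonal in $L^2$. Summing over $m$ and using \eqref{sqfree} and \eqref{trace}, we get
\begin{align*}
E\exp\{N_T(\xi)^2\}&\le\sum_\kappa\frac{E|\xi^\kappa|^2}{(\kappa!)^2}\|\Pi z^\kappa\|^2
\le\sum_I\|\Pi z_I\|^2\prod_{i\in I}\sum_{j\ge1}\frac{2^jE|\xi_i|^{2j}}{j!}\\
&\le\sum_I\|\Pi z_I\|^2\,t^{|I|}\le\Hs_T(t).
\end{align*}

\emph{Step 3: real errors.} Let $\zeta_i$ be independent and uniform on the unit circle, independent of $\e$. Let $\varepsilon_i$ be the sign of $\operatorname{Re}\zeta_i$, so that $E(\zeta_i\mid\varepsilon_i)=2\varepsilon_i/\pi$. For convex $\Phi$, symmetrization and Jensen's inequality give
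\[
E\Phi(\e)\le E\Phi\big((2\varepsilon_ie_i)_i\big)\le E\Phi\big((\pi\zeta_ie_i)_i\big).
\]
Take $\Phi=\exp(\lambda N_T^2/20)$ and $\xi_i=\pi\sqrt{\lambda/20}\,\zeta_ie_i$. Since $\pi^2<10$, Step 2 applies. This proves the theorem.

For $u\ge0$, let $\eta(u)$ be a vector of i.i.d.\ symmetric variables in $\{-1,0,1\}$, each nonzero with probability $\exp(-u)$. Put $\eta(\infty)=0$ and $u_x=-\log P(|e_1|>x)$. Symmetrize and write $|e_i|=\int_0^\infty1(|e_i|>x)\,dx$, as is usual in multiplier inequalities (see Han and Wellner, 2019). This gives
\begin{equation}\label{layer}
E\,U(\e)\le2\int_0^\infty E\,U(\eta(u_x))\,dx\qquad\text{for every seminorm }U.
\end{equation}
The theorem with $\lambda=\log(5/4)$ and Jensen's inequality give $E\,N_T(\eta(u))^2\le100\log\Hs_T(\exp(-u)/4)$. Result \ref{integral} follows. \qed

\subsection{Auxiliary results}

Put $\ell(u)=\varphi(u)/\varphi'(u)$ and $\ell_0=1/\varphi'(0)$. We have $\varphi(u+x)\le\exp(\theta x)\varphi(u)$ for $x\ge0$. Convexity gives $1\le\ell(u)\le u+\ell_0$. It also gives the tangent bound $\varphi(a)\ge\varphi'(u)(a-u+\ell(u))$. Hence, for $f\ge1$ and every $u\ge0$,
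\begin{equation}\label{tangent}
m\,\varphi\Big(\frac{\log f}m\Big)\le K\quad\Longrightarrow\quad
f\le\exp\Big\{\frac{\ell(u)K}{\varphi(u)}+m\big(u-\ell(u)\big)\Big\}.
\end{equation}

In the setting of Theorem \ref{main}, let $T_k=\{G(\beta):\operatorname{supp}\beta\in\Delta_k\}$. Define the seminorm
\[
U(\e)=\sup_{k=1,2,4,\dots}\sqrt{2/k}\;N_{T_k}(\e).
\]
Since $2v'\e-\|v\|^2\le(v'\e)^2/\|v\|^2$, we have $\Lambda\le U^2$.

\begin{lemma}\label{level}
For all $u\ge0$, $E\,U(\eta(u))^2\le C\,\Gamma_{\varphi,d}(\B)/\varphi(u)$, where $C$ depends only on $\varphi$ and $d$. This also holds with $\varphi_0(u)=1+u/2$ in place of a gauge.
\end{lemma}

\begin{proof}
A polynomial of degree $m$ composed with $G$ has degree at most $dm$ in $\beta$. When $\operatorname{supp}\beta\in\Delta_k$, only monomials with support in $\Delta_k$ can be nonzero. There are $\binom{dm}{|S|}$ monomials of degree at most $dm$ with support $S$; this is the usual count for a Stanley--Reisner ring (Stanley, 1996). So $H_{T_k}(m)\le2^{dm}\sum_{j\le m}f(j,k)$, where $f(0,k)=1$. Therefore
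\begin{equation}\label{SR}
\Hs_{T_k}(t)\le2\sum_{j\ge0}f(j,k)(2^dt)^j\qquad\text{if }2^dt\le1/2 .
\end{equation}
Since $G(0)=0$, the same count shows that the span of $T_k$ has dimension at most $2^df(1,k)$.

Write $\Gamma=\Gamma_{\varphi,d}(\B)$, $\ell=\ell(u)$, $Y_k=N_{T_k}(\eta(u))^2$ and $w_k=\Gamma k/\varphi(u)$.

\emph{Case I: $w_k<1$.} If $f(1,k)=0$, then $Y_k=0$. Otherwise $a=\log f(1,k)$ satisfies $\varphi(a)\le w_k\varphi(u)$. Hence $a<u$ and $\exp(a-u)\le w_k^{1/\theta}$. Projecting on the span of $T_k$, we get
\[
EY_k\le2^d\exp(a-u)\le2^dw_k^{1/\theta}.
\]

\emph{Case II: $w_k\ge1$.} By \eqref{tangent}, $f(j,k)\le\exp\{\ell w_k+j(u-\ell)\}$ for all $j\ge0$. Apply Theorem \ref{hilb} with
\[
\lambda=\log\{1+2^{-d-1}\exp(\ell-\ell_0)\},\qquad t=2^{-d-1}\exp(\ell-\ell_0-u).
\]
By \eqref{SR}, $E\exp(\lambda Y_k/20)\le4\exp(\ell w_k)$. Now $\lambda\ge c\ell\ge c$, and $x_+\le\exp(x)$ for all $x$. Hence $Y_k\le Cw_k+Z_k$, where $Z_k=(Y_k-20\ell w_k/\lambda)_+$ has $EZ_k\le80/\lambda\le C$.

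As $1/k=\Gamma/(\varphi(u)w_k)$, the two cases together give
\[
E\,U(\eta(u))^2\le\frac{C\Gamma}{\varphi(u)}\Big\{1+\sum_{w_k\ge1}w_k^{-1}+\sum_{w_k<1}w_k^{1/\theta-1}\Big\}.
\]
Here $k$ runs over the powers of two, so both sums are bounded geometric series. We used the convexity of $\varphi$ but not that of $\varphi^\gamma$, so the proof also covers $\varphi_0$.
\end{proof}

\begin{lemma}\label{spread}
Let $\Delta$ be a family of subsets of a finite set, closed under taking subsets. Let $f_m$ be the number of its members of size $m$, with $f_1\ge1$, and put $K=\max_{m\ge1,\,f_m\ge1}m\varphi(m^{-1}\log f_m)$. There is $u\ge\log2$ with the following property. If $W$ contains each point independently with probability at least $\exp(-u)$, then with probability at least $1/2$ it contains a member of $\Delta$ of size at least $cK/\varphi(u)$. Here $c$ depends only on $\varphi$.
\end{lemma}

\begin{proof}
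Let $m$ attain $K$. Put $a=m^{-1}\log f_m$, $\ell=\ell(a)$ and
\[
u=\max\{\log2,\ a-\ell-\log1024\},\qquad\rho=\exp(-u).
\]
The tangent to $\varphi^\gamma$ at $a$ shows that $\varphi((a-\ell)_+)\ge(1-\gamma)^{1/\gamma}\varphi(a)$. Hence $\varphi(u)\ge c\varphi(a)=cK/m$. It is thus enough to find a member of size $m$ with at least half of its points in $W$. By monotonicity we may take the inclusion probability to be $\rho$. If $\rho=1/2$, any fixed member will do.

Otherwise $\exp(\ell-a)=\rho/1024$. A given set of $j$ points lies in at most $f_{m-j}$ members of size $m$. By \eqref{tangent} with $a$ in place of $u$,
\[
f_{m-j}\le f_m(\rho/1024)^j .
\]
So these members are spread in the sense of Alweiss et al.\ (2021) and Frankston et al.\ (2021). We finish with the planting argument of Mossel et al.\ (2022).

Let $Z(V)$ be the fraction of the members of size $m$ that lie in $V$. Choose one such member $S$ uniformly, independently of $W$. Then $P(W\cup S=V)=P(W=V)Z(V)/\rho^m$, and so $P\{Z(W\cup S)\le\rho^m/4\}\le1/4$. Let $Z'$ be the fraction of members $S'$ of size $m$ with $S'\subset W\cup S$ and $|S'\cap S|>m/2$. Then
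\[
EZ'\le\sum_{j>m/2}\binom mj\Big(\frac\rho{1024}\Big)^j\rho^{m-j}\le\frac{\rho^m}{16},
\]
so $P(Z'\ge\rho^m/4)\le1/4$. Thus $Z(W\cup S)>Z'$ with probability at least $1/2$. On that event some $S'\subset W\cup S$ has $|S'\cap S|\le m/2$, and hence $|S'\cap W|\ge m/2$.
\end{proof}

\begin{lemma}\label{small}
Assume (A.2), and let $\B_n$ be any families with $\Gamma_{\varphi,1}(\B_n)=O(\log n)$. Then $\Lambda(\e)=o_p(\log n)$ for every sequence of linear maps $G$. Further, there are $\epsilon_n\to0$ such that $\B_n$ has at most $n^{\epsilon_nj}$ members of size $j$, for all $j$.
\end{lemma}

\begin{proof}
For each $\epsilon>0$ we have $\varphi_0\le C_\epsilon+\epsilon\varphi$. Since $m\le k$ in \eqref{index}, it follows that $\Gamma_{\varphi_0,1}=o(\log n)$. The count follows from $\log f(j,j)\le2j\Gamma_{\varphi_0,1}$. In \eqref{layer}, use Lemma \ref{level} with $\varphi_0$ for $x\le L$ and with $\varphi$ for $x>L$. This gives
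\[
E\,U(\e)\le CL\sqrt{\Gamma_{\varphi_0,1}}+C\sqrt{\Gamma_{\varphi,1}}\int_L^\infty\varphi(u_x)^{-1/2}dx .
\]
Divide by $\sqrt{\log n}$, and let first $n$ and then $L$ tend to infinity.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Part (i) follows from $\Lambda\le U^2$, \eqref{layer} and Lemma \ref{level}. We prove (ii).

\emph{Step 1: choice of the degree.} Let $(m,k)$ attain $\Gamma=\Gamma_{\varphi,d}(\B)$, and let $F_j$ be the number of sets of size $j$ in $\Delta_k$. Regard these sets as increasing $j$-tuples. By the inequality of Loomis and Whitney (1949), $F_j^{j-1}$ is at most the product of the sizes of the $j$ projections that delete one coordinate. So $F_j^{j-1}\le F_{j-1}^j$, and $F_j^{1/j}$ is nonincreasing.

Choose $j$ with $d(m-1)<j\le dm$ and $F_j\ge f(m,k)/d$. Put $(d',m')=(j,1)$ if $m=1$, and $(d',m')=(d,m-1)$ otherwise. In both cases $m'\ge m/2$ and $F_{d'm'}^{1/m'}\ge f(m,k)^{1/m}/d$. Hence
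\begin{equation}\label{Klow}
m'\varphi\Big(\frac{\log F_{d'm'}}{m'}\Big)\ge\frac{\Gamma k}{2d}.
\end{equation}

\emph{Step 2: the design.} Index the observations by the subsets $I$ of $\{1,\dots,p\}$ of size $d'$. For a set $S=\{s_1<\dots<s_{d'l}\}$, let $\psi(S)$ consist of the $l$ observations
\[
\{s_i,s_{l+i},\dots,s_{(d'-1)l+i}\},\qquad i=1,\dots,l .
\]
The map $\psi$ is injective. Any subset of $\psi(S)$ equals $\psi(S')$, where $S'$ is its union. So $\Delta=\{\psi(S):S\in\Delta_k,\ d'\text{ divides }|S|\}$ is closed under taking subsets, and has $F_{d'l}$ members of size $l$. These are faces of the sorting triangulation of the hypersimplex (Sturmfels, 1996; Lam and Postnikov, 2007), from which we take the weights below.

Let $J$ range over the intervals of $\{1,\dots,p\}$. For $\epsilon>0$, define
\[
G_I(\beta)=\epsilon^{w(I)}\prod_{i\in I}\beta_i,\qquad w(I)=\sum_J|I\cap J|^2 .
\]
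Fix a nonempty $S$ as above. For $I\subset S$ with $|I|=d'$, put
\[
W_S(I)=\sum_J\Big(|I\cap J|-\Big\lfloor\frac{|S\cap J|}l\Big\rfloor\Big)\Big(|I\cap J|-\Big\lceil\frac{|S\cap J|}l\Big\rceil\Big).
\]
Each term is a nonnegative integer, and all terms vanish if $I\in\psi(S)$. Conversely, if $W_S(I)=0$, then any $l$ consecutive elements of $S$ include exactly one element of $I$, so $I\in\psi(S)$.

The difference $W_S(I)-w(I)$ is affine in the indicator of $I$. Since $|I|$ is fixed, it equals $\sum_{i\in I}h_i$ for some numbers $h_i$. Given $x>0$, take $\beta_i=x^{1/d'}\epsilon^{h_i}$ for $i\in S$, and $\beta_i=0$ otherwise. Then $G_I(\beta)=x\epsilon^{W_S(I)}$ for $I\subset S$, and $G_I(\beta)=0$ for other $I$. As $\epsilon\to0$, $G(\beta)$ tends to $x$ times the indicator of $\psi(S)$.

\emph{Step 3: the errors.} Take $u$ from Lemma \ref{spread} for $\Delta$, and put $x=\sqrt{\varphi(u)/2}$. Let each error equal $x$ and $-x$ with probability $\exp(-u)$ each, and $0$ otherwise. Then $\|e_1\|_\varphi=x\varphi(u-\log2)^{-1/2}\le1$.

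By the lemma and \eqref{Klow}, with probability at least $1/2$ there is $S\in\Delta_k$ such that all errors in $\psi(S)$ equal $x$ and $|\psi(S)|x^2\ge c\Gamma k$. Subtracting $x$ from these errors lowers $\|\e\|^2$ by $|\psi(S)|x^2$. There are finitely many sets $S$ and error vectors. So for one sufficiently small $\epsilon$, the map $G$ achieves at least half of this reduction in every case. As $S$ lies in some $B\in\B$ with $|B|\le k$, we get $\Lambda\ge c\Gamma$. \qed

\subsection{Proof of Theorem \ref{rank}}

\emph{Upper bound.} Let $T^{(r)}$ be the set of possible means. From $\|\hat\mu-\mu\|^2\le2(\hat\mu-\mu)'\e$ we get $\|\hat\mu-\mu\|\le2N_{T^{(2r)}}(\e)$. The set $T^{(2r)}$ spans at most $N^d$ dimensions. It is also the image of a homogeneous map of degree $d$ in $2rdN$ parameters. Counting monomials, its Hilbert series is at most $(1-t)^{-N^d}$ and at most $(1-t^{1/d})^{-2rdN}$. Put $s=r^{1/(d-1)}$ and $t_0=(s/N)^d$. For $t\le1/4$,
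\[
\log\Hs_{T^{(2r)}}(t)\le C\min\{N^dt,\ rNt^{1/d}\}=Cs^d\min\{t/t_0,\ (t/t_0)^{1/d}\}.
\]
If $q\ge2d$, this is at most $CrNt^{2/q}$. If $q<2d$, it is at most $Cs^d(t/t_0)^{2/q}=CrN(N/s)^{2d/q-1}t^{2/q}$. Result \ref{integral} gives the bound.

\emph{Lower bound.} Take $\Theta=0$, so that $\|\hat\mu\|=N_{T^{(r)}}(\e)$. Index the observations by $i\in\{0,\dots,N-1\}^d$, ordered coordinatewise. Let
\[
\langle A_i,\Theta\rangle=\epsilon^{w(i)}\Theta_i,\qquad w(i)=-\sum_{l<l'}i_li_{l'} .
\]
These weights correspond to the staircase triangulation of a product of simplices.

A maximal chain in the grid orders the steps $(l,a)$, where the step $(l,a)$ raises coordinate $l$ to the value $a\ge1$. Let $h(l,a)$ count the earlier steps in other directions, and let $S(i)=\{(l,a):1\le a\le i_l\}$. Then $w(i)+\sum_{S(i)}h(l,a)$ counts the pairs in which a step outside $S(i)$ precedes a step in $S(i)$. It is zero for $i$ on the chain and positive for all other $i$.

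The array with entries $c_0\prod_{S(i)}c_{l,a}\epsilon^{h(l,a)}$ has rank one. The constants $c_0,c_{l,a}$ can be chosen so that its mean takes any prescribed nonzero values on the chain. Off the chain, its mean tends to zero with $\epsilon$. Adding $r$ such arrays, we get
\[
\liminf_{\epsilon\to0}N_{T^{(r)}}(\e)^2\ge L(\e),
\]
where $L(\e)$ is the largest sum of the $e_i^2$ over a union of $r$ chains. By Fatou's lemma it suffices to bound $E\sqrt{L(\e)}$ from below.

Random signs and $r$ disjoint lines parallel to an axis give $L(\e)\ge rN$. Next put $s_0=\lfloor s\rfloor$ and $l_0=\lfloor N/s_0\rfloor$, and divide $\{0,\dots,s_0l_0-1\}^d$ into $s_0^d$ cubes of side $l_0$. The cubes lie on at most $ds_0^{d-1}\le dr$ diagonals of direction $(1,\dots,1)$. So some $r$ or fewer diagonals carry at least $s_0^d/d$ cubes. Choosing one point from each cube on a diagonal gives a chain.

Let the errors be symmetric, equal to $\pm l_0^{d/q}$ with total probability $l_0^{-d}$, and zero otherwise. Then $\|e_1\|_{q,1}=1$. Each cube independently contains a nonzero error with probability more than $1/2$. So with probability at least $1/2$,
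\[
L(\e)\ge s_0^d\,l_0^{2d/q}/(2d)\ge c\,rN(N/s)^{2d/q-1}.
\]
This completes the proof. \qed

\subsection{Proof of Result \ref{marg}}

Let $P$ be the projection for the full model. Then $\|P\e\|^2=O_p(p)$, $\mu'(I-P)\e=O_p(\sqrt n)$ and $\|\e\|^2/n\to\sigma^2$ in probability. So with probability tending to one,
\[
n\sigma^2/2\le\RSS_\alpha\le\SST\le Cn\qquad\text{for all }\alpha .
\]
We work on this event. Put $v=1/g$ and $S_\alpha(v)=(\RSS_\alpha+v\,\SST)/(1+v)$. The standard formula for the marginal (Liang et al., 2008) reads
\[
m_\alpha\propto\int\Big(\frac v{1+v}\Big)^{|\alpha|/2}S_\alpha(v)^{-(n-1)/2}\,\pi(g)\,dg .
\]
Let $E_k$ denote expectation when $v$ is gamma with shape $(\nu+k)/2$ and rate $\nu\tau^2/2$. With $k=|\alpha|$,
\[
m_\alpha\propto\RSS_\alpha^{-(n-1)/2}\exp\{-\pen(k)/2\}\,E_k\omega_\alpha(v),
\]
where $\omega_\alpha(v)=(1+v)^{-k/2}(S_\alpha(v)/\RSS_\alpha)^{-(n-1)/2}$.

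We have $\omega_\alpha(0)=1$ and $-Cn\le(\log\omega_\alpha)'\le0$. Also $\tau^{-2}\le E_kv\le(1+k)/n$ and $E_kv^2\le3(E_kv)^2$. Jensen's inequality gives $\exp\{-C(1+k)\}\le E_k\omega_\alpha\le1$. The increment of $\pen$ is $-2\log E_k\sqrt v$, and H\"older's inequality gives $(E_kv)/3\le(E_k\sqrt v)^2\le E_kv$. This proves (i).

For (ii), put $k=|\alpha'|$, and let $\tilde E$ be $E_k$ reweighted by $\omega_{\alpha'}$. Then
\[
\frac{m_\alpha}{m_{\alpha'}}=\tilde E\Big[\Big(\frac v{1+v}\Big)^{j/2}\Big(1-\frac Q{\RSS_{\alpha'}+v\,\SST}\Big)^{-(n-1)/2}\Big].
\]
The last factor is at most $\exp(Q/\sigma^2)$. As $\omega_{\alpha'}$ is nonincreasing, $\tilde Ev^{j/2}\le E_kv^{j/2}\le n^{-cj}$. This gives the upper bound.

For $v\le1$ the last factor is at least $\exp(cQ)$, and $v>1$ has reweighted probability at most $(1+p)/n$. Since $\omega_{\alpha'}(v)\exp(Cnv)$ is nondecreasing, the reweighted law stochastically dominates the gamma law with the same shape and rate $\nu\tau^2/2+Cn$. By the Paley--Zygmund inequality, it gives probability at least $1/12$ to $v\ge1/(2\tau^2+4Cn)$. Restricting $\tilde E$ to $n^{-C}\le v\le1$ gives the lower bound. \qed

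\subsection{Proof of Theorem \ref{cons}}

\emph{Sufficiency.} By (A.4) it is enough to show that $\sum_{\alpha\ne\alpha_c}m_\alpha/m_{\alpha_c}\to0$ in probability. Apply Lemma \ref{small} to $G(\beta)=(I-P_{\alpha_c})X\beta$. For $\alpha\supsetneq\alpha_c$ we have $\RSS_{\alpha_c}-\RSS_\alpha\le|\alpha\setminus\alpha_c|\Lambda(\e)$. By Result \ref{marg}(ii), these models contribute at most $\sum_{j\ge1}n^{-(c-o_p(1))j}$, which tends to zero.

For $\alpha\not\supset\alpha_c$, (A.3) and $\|P\e\|^2=O_p(p)$ give, uniformly and with probability tending to one,
\[
\RSS_\alpha-\RSS_{\alpha_c}\ge\big(\sqrt{D(\alpha)}-\|P\e\|\big)^2-\|P\e\|^2\ge D(\alpha)/2 .
\]
Since $\RSS_\alpha\le Cn$, Result \ref{marg}(i) gives $m_\alpha/m_{\alpha_c}\le\exp\{-cD(\alpha)+Cp\log n\}$. There are at most $2^p$ such models, so their sum tends to zero by (A.3).

\emph{Necessity.} For large $n$ we have $2p\le n$. Let $z_j$, $j\le p$, have entries $1/\sqrt2$ in position $j$, $-1/\sqrt2$ in position $p+j$, and zero elsewhere. These vectors are centered and orthonormal. If $\alpha_c=\emptyset$, take $x_j=z_j$ and $\mu=0$. Otherwise fix $j_0\in\alpha_c$ and take
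\[
x_j=z_j\ \ (j\ne j_0),\qquad x_{j_0}=z_{j_0}-\sum_{j\in\alpha_c\setminus\{j_0\}}z_j,\qquad\mu=\sqrt n\sum_{j\in\alpha_c}x_j=\sqrt n\,z_{j_0}.
\]
A model that omits $j_0$ is orthogonal to $z_{j_0}$. A model that omits another $j\in\alpha_c$ is orthogonal to $z_{j_0}+z_j$. So $D(\alpha)\ge n/2$ for $\alpha\not\supset\alpha_c$, and (A.1) and (A.3) hold. For $\alpha\supset\alpha_c$,
\[
\RSS_{\alpha_c}-\RSS_\alpha=\sum_{j\in\alpha\setminus\alpha_c}(z_j'\e)^2 .
\]

If (ii) fails, choose $n_1<n_2<\cdots$ so that the index $\Gamma_i$ at $n_i$ is at least $16^i\log n_i$. Let it be attained at $k_i$. Take $u_i$ from Lemma \ref{spread} for $\Delta_{k_i}$, which has $K=\Gamma_ik_i$. The members of $\Delta_{k_i}$ have size at most $k_i$, so $\varphi(u_i)\ge c\Gamma_i$ and $u_i\to\infty$.

Put $h_i=2^{-i}\sqrt{\varphi(u_i)}$. Let the errors have the law of
\[
\varepsilon V'\max\Big\{1,\ \sup_ih_i\,1\big(V\le2\exp(-u_i)\big)\Big\},
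\]
where $\varepsilon$ is a random sign, $V$ is uniform on $(0,1)$, $V'$ is uniform on $(1,2)$, and the three are independent. This law is free of $n$ and has a symmetric density. It satisfies (A.2), because
\[
\|e_1\|_\varphi\le2+2\sum_ih_i\,\varphi(u_i-\log2)^{-1/2}\le2+2\sqrt2 .
\]

At $n=n_i$, let $W=\{j\le p:|e_j|\ge h_i,\ e_je_{p+j}<0\}$. It contains each $j$ independently with probability at least $\exp(-u_i)$, and $(z_j'\e)^2\ge h_i^2/2$ for $j\in W$. So with probability at least $1/2$, some $\alpha\in\A$ with $\alpha\supsetneq\alpha_c$ and $|\alpha\setminus\alpha_c|\le k_i$ has
\[
\RSS_{\alpha_c}-\RSS_\alpha\ge c\,4^{-i}\Gamma_ik_i\ge c\,4^ik_i\log n_i .
\]
By Result \ref{marg}(ii), $m_\alpha/m_{\alpha_c}\ge n_i$ with probability at least $1/2-o(1)$. In view of (A.4), (i) fails. \qed

\subsection{Proof of Result \ref{spaces}}

In \eqref{index} we may assume $m\le k\le p$.

(a) With $x=m/k$,
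\[
f(m,k)\le\sum_{j\le dm}\binom kj\le x^{-dm}(1+x)^k\le\{3(k/m)^d\}^m .
\]
This and $\varphi(a)\le\exp(a)$ give the upper bounds. The lower bound follows from $f(1,1)=1$ and $f(1,p)\ge(p/d)^d$.

(b) We have $f(m,k)\le p^m$, with equality at $m=k=1$.

(c) The lower bound follows from $f(1,J)=p$. There are at most $4^k$ rooted subtrees of size at most $k$, so $f(m,k)\le\min(8^k,p^m)$. Thus $a=m^{-1}\log f(m,k)$ satisfies $a\le\log p$ and $m/k\le C/(1+a)$. By convexity, $\varphi(a)/(1+a)\le C\varphi(\log p)/\log p$.

(d) The lower bound follows from $f(1,1)=h$. For the upper bound, identify monomials with their exponents in $\{0,1,\dots\}^r$, so that hierarchical sets become lower sets. Let $f_0(m,k)$ count the sets of size $m$ contained in some lower set of size at most $k$. We first show that
\begin{equation}\label{lower}
f_0(m,k)\le(Ck/m)^{qm/2}\qquad\text{for real }k\ge m .
\end{equation}
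There are at most $\exp(Ck^{1-1/r})$ lower sets of size at most $k$ (Bhatia et al., 1997). Each has at most $(3k/m)^m$ subsets of size $m$. This proves \eqref{lower} when $m\ge k^{1-1/r}$. Otherwise $k\le(k/m)^r$. All these lower sets lie in $\{i:\prod_l(1+i_l)\le k\}$, which has at most $k(1+\log k)^{r-1}$ points. So $f_0(m,k)^{1/m}\le3(k/m)(1+\log k)^{r-1}\le C(k/m)^{q/2}$.

Now let $t_1,\dots,t_h$ be the terms that can be added singly. Every element of $B\in\B_n$ lies above some $t_i$. Assign it to the first such $i$, and let $B_i$ be the set assigned to $i$. Then $B_i-t_i$ is a lower set.

Let $|B|\le k$, $S\subset B$ and $|S|=m$. Put $m_i=|S\cap B_i|$, and put $s_i=\lceil|B_i|m/(km_i)\rceil$ when $m_i\ge1$. Then $|B_i|\le s_im_ik/m$ and $\sum_im_is_i\le2m$. There are at most $h^m$ choices for $(m_i)$, and then at most $4^m$ for $(s_i)$. Given these, \eqref{lower} and the inequality of arithmetic and geometric means bound the number of sets $S$ by
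\[
\prod_{i:\,m_i\ge1}(Cs_ik/m)^{qm_i/2}\le(2Ck/m)^{qm/2}.
\]
Hence $\Gamma_{q,1}\le2C(4h)^{2/q}$. \qed

\subsection{Proof of Theorem \ref{false}}

Let $P_0$ be the projection on the span of $\mathbf 1$ and $\mu$, and $\tilde P_\alpha$ the projection on the span of $\mathbf 1$, $\mu$ and $X_\alpha$. Lemma \ref{small} with $G(\beta)=(I-P_0)X\beta$ gives, uniformly in $\alpha\in\A$,
\[
\|\tilde P_\alpha\e\|^2\le\|P_0\e\|^2+|\alpha|\Lambda(\e)=o_p(1)(1+|\alpha|)\log n .
\]
By (A.1) and Result \ref{marg}(i), $R(\alpha)\asymp D(\alpha)+(1+|\alpha|)\log n=O(n)$. The vector $(I-P_\alpha)\mu$ lies in the range of $\tilde P_\alpha$, so $|\mu'(I-P_\alpha)\e|\le\sqrt{D(\alpha)}\,\|\tilde P_\alpha\e\|$. Hence
\[
\RSS_\alpha=\|\e\|^2+D(\alpha)+2\mu'(I-P_\alpha)\e-\|P_\alpha\e\|^2=\|\e\|^2+D(\alpha)+o_p(1)R(\alpha).
\]
Since $\|\e\|^2/n\to\sigma^2$, Result \ref{marg}(i) now gives
\[
-2\log m_\alpha=C_n'+(1+o_p(1))R(\alpha)
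\]
uniformly in $\alpha$, with $C_n'$ free of $\alpha$.

Let $\alpha^*$ minimize $R$. With probability tending to one, every $\alpha$ with $R(\alpha)>(1+\epsilon)R(\alpha^*)$ has
\[
m_\alpha/m_{\alpha^*}\le\exp\{-cR(\alpha)\}\le n^{-c'(1+|\alpha|)},
\]
where $c,c'>0$ depend on $\epsilon$. By the count in Lemma \ref{small}, the sum of these ratios tends to zero. Assumption (A.4) completes the proof of the first claim.

If $\mu=0$, then $R(\emptyset)=\log n$, while $R(\alpha)\ge(1+c)\log n$ for all other $\alpha$. For small $\epsilon$, the conclusion is then consistency under the null model. Necessity follows from the construction in the proof of Theorem \ref{cons} with $\alpha_c=\emptyset$. \qed

\begin{thebibliography}{99}\small
\bibitem{} Alweiss, R., Lovett, S., Wu, K. and Zhang, J. (2021). Improved bounds for the sunflower lemma. \emph{Ann. of Math.} 194, 795--815.
\bibitem{} Baraud, Y. (2000). Model selection for regression on a fixed design. \emph{Probab. Theory Related Fields} 117, 467--493.
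\bibitem{} Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. \emph{Comm. Pure Appl. Math.} 14, 187--214.
\bibitem{} Bhatia, D. P., Prasad, M. A. and Arora, D. (1997). Asymptotic results for the number of multidimensional partitions of an integer and directed compact lattice animals. \emph{J. Phys. A} 30, 2281--2285.
\bibitem{} Birg\'e, L. and Massart, P. (2001). Gaussian model selection. \emph{J. Eur. Math. Soc.} 3, 203--268.
\bibitem{} Frankston, K., Kahn, J., Narayanan, B. and Park, J. (2021). Thresholds versus fractional expectation-thresholds. \emph{Ann. of Math.} 194, 475--495.
\bibitem{} Han, Q. and Wellner, J. A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. \emph{Ann. Statist.} 47, 2286--2319.
\bibitem{} Kim, Y., Kwon, S. and Choi, H. (2012). Consistent model selection criteria on high dimensions. \emph{J. Mach. Learn. Res.} 13, 1037--1057.
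\bibitem{} Lam, T. and Postnikov, A. (2007). Alcoved polytopes, I. \emph{Discrete Comput. Geom.} 38, 453--478.
\bibitem{} Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. \emph{Ann. Statist.} 15, 958--975.
\bibitem{} Liang, F., Paulo, R., Molina, G., Clyde, M. A. and Berger, J. O. (2008). Mixtures of $g$ priors for Bayesian variable selection. \emph{J. Amer. Statist. Assoc.} 103, 410--423.
\bibitem{} Loomis, L. H. and Whitney, H. (1949). An inequality related to the isoperimetric inequality. \emph{Bull. Amer. Math. Soc.} 55, 961--962.
\bibitem{} Lucca, K. and Pesenti, L. (2026). Norm bounds for sparse random tensors and spectral gap of random hypergraphs. arXiv:2607.07308.
\bibitem{} Martin, J. B. (2002). Linear growth for greedy lattice animals. \emph{Stochastic Process. Appl.} 98, 43--66.
\bibitem{} Moreno, E., Gir\'on, J. and Casella, G. (2015). Posterior model consistency in variable selection as the model dimension grows. \emph{Statist. Sci.} 30, 228--241.
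\bibitem{} Mossel, E., Niles-Weed, J., Sun, N. and Zadik, I. (2022). A second moment proof of the spread lemma. arXiv:2209.11347.
\bibitem{} Mukhopadhyay, M. (2015). A mixture of $g$-priors for variable selection when the number of regressors grows with the sample size. arXiv:1504.03796.
\bibitem{} Rossell, D. (2022). Concentration of posterior model probabilities and normalized $L_0$ criteria. \emph{Bayesian Anal.} 17, 565--591.
\bibitem{} Shao, J. (1997). An asymptotic theory for linear model selection. \emph{Statist. Sinica} 7, 221--264.
\bibitem{} Stanley, R. P. (1996). \emph{Combinatorics and Commutative Algebra}, 2nd ed. Birkh\"auser.
\bibitem{} Sturmfels, B. (1996). \emph{Gr\"obner Bases and Convex Polytopes}. American Mathematical Society.
\bibitem{} Vershynin, R. (2011). Spectral norm of products of random and deterministic matrices. \emph{Probab. Theory Related Fields} 150, 471--509.
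\bibitem{} Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In \emph{Bayesian Inference and Decision Techniques}, 233--243. North-Holland.
\bibitem{} Zellner, A. and Siow, A. (1980). Posterior odds ratios for selected regression hypotheses. In \emph{Bayesian Statistics}, 585--603. Valencia University Press.
\bibitem{} Zhang, Y., Liu, W. and Yang, Y. (2026). A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618.
\end{thebibliography}
\end{document}
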